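# What Does It Cost a Quantized Retriever to Order Its Top-$k$ Results?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask in what dimension $N$ documents can be embedded so that every *ordered* list of $k$ of them is the top-$k$ output of some query. Document and query coordinates come from the same finite alphabet, and inner products are exact. With real coordinates, dimension $2k$ serves lists as well as sets. We prove that for a fixed alphabet contained in an arithmetic progression, such as an integer or floating-point format, the least dimension is $\Theta(k^{3/2}+k\ln N)$. For every other fixed alphabet it is $\Theta(k\ln N)$. For the $B$-bit uniform grid with $4^B\ln N=o(\sqrt k)$, the least dimension is
$$(1+o(1))\sqrt{2\pi\Big(\frac43-\frac kN\Big)}\;\frac{k^{3/2}}{(2^B-1)^2}.$$
If the grid vectors must also lie in the unit ball and $\ln N=o(\sqrt k)$, there is a sharp precision floor of $\frac34\log_2k+O(1)$ bits, and we determine the additive term.

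## 1 Introduction

A dense retriever scores each document by its inner product with a query and returns the $k$ best in order. Recent capacity results ask only that the right *set* be returned. For that task $O(k)$ real dimensions suffice [1, 2, 3]. Okajima and Yoshida [4] showed that with $B$ bits per coordinate one needs $Bd=\Omega(k\ln(N/k))$. For normalized vectors, they also found a precision below which every dimension fails.

It is natural to ask what the order costs. Two observations suggest that it costs little. First, it is free over the reals. Embed document $i$ as $(i,i^2,\dots,i^{2k})$ and score it by $-\prod_{s\in S}(i-s)^2+\varepsilon p(i)$, where $p$ interpolates the desired order on the target set $S$ and $\varepsilon$ is small. Second, there are at most $N^k$ lists, so counting them forces only $Bd=\Omega(k\ln N)$.

Nevertheless, order can be the dominant cost under quantization. If scores lie on a lattice, then $k$ strictly ordered scores form a vector of length at least about $k^{3/2}$. For a random list this vector points in a random direction, along which one query coordinate moves the scores by only a constant. About $k^{3/2}$ coordinates are therefore needed. Attaining this bound requires consecutive scores to be one lattice step apart, which is far below the noise introduced by rounding a real query.

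**Contributions.**

1. For every fixed scalar alphabet and all $N\ge k\ge2$, we determine the least dimension up to a constant factor. A term $k^{3/2}$ appears exactly when the alphabet lies in an arithmetic progression. When that term dominates $k\ln N$, we find its leading constant (Theorem 1). The $k^{3/2}$ lower bound survives any per-document rescoring (Proposition 1).
2. In the normalized model of [4] with $\ln N=o(\sqrt k)$, we locate the precision floor up to $o(1)$ bits and bound the dimension ceiling from both sides (Theorem 2).
3. The constructions rest on an exact interpolation lemma. One ternary matrix with $O(k\ln N)$ columns lets binary queries give any $k$ documents any integer scores of size $O(\sqrt k\ln N)$, while keeping all other scores small (Lemma 2).

## 2 Related Work

**Capacity for sets and for rankings.** Bangachev et al. [5] showed that dimension $\Theta(k\ln(N/k))$ is necessary and sufficient for retrieving sets with the optimal order of margin. That $O(k\ln N)$ binary coordinates suffice for sets is implicit in the membership scheme of Buhrman et al. [6]. Cover [7] counted the orderings induced by real linear functionals. Ohsaka and Togashi [8] bounded the number of representable top-$k$ lists, and Rozonoyer et al. [9] showed that realizing all orders of $k$ items takes dimension $\Omega(k)$. These three works use real coordinates.

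**Ties and quantization errors.** He et al. [10] train binary codes with objectives that account for ties in Hamming distance. Xiao and Cao [11] study when quantizing a given embedding preserves its comparisons. Our lower bounds hold for every embedding, however it was obtained.

**Exact solutions of random integer systems.** Hoberg and Rothvoss [12] and Potukuchi [13] proved that sufficiently wide random binary matrices have discrepancy at most one. In [13], $O(k\ln k)$ columns suffice for $k$ rows. Borst, Dadush and Mikulincer [14] hit a prescribed target and use this to repair a rounded linear program, a strategy we also follow. Here one matrix must handle all targets on all sets of $k$ rows. We achieve this by exposing one row at a time, using a statement in the spirit of the Frankl–Rödl theorem [15].

## 3 Problem Setup

Throughout, $N\ge k\ge2$. A *list* is a sequence of $k$ distinct elements of $[N]$.

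**Definition 1 (Ranking indicator).** For $\mathcal X\subseteq\mathbb R^d$, set $\mathbb I(\mathcal X)=1$ if there are $u_1,\dots,u_N\in\mathcal X$ such that every list $(i_1,\dots,i_k)$ has a query $v\in\mathcal X$ with
$$u_{i_1}\cdot v>\dots>u_{i_k}\cdot v>\max_{j\notin\{i_1,\dots,i_k\}}u_j\cdot v .$$
Otherwise set $\mathbb I(\mathcal X)=0$. The last inequality is void when $k=N$.

An *alphabet* is a finite set $\mathcal A\subset\mathbb R$ with at least two elements. Let $d^*=d^*(N,k,\mathcal A)$ be the least $d$ with $\mathbb I(\mathcal A^d)=1$. Different lists need different queries, and $N!/(N-k)!\ge N^{k/2}$. The counting bound of [4] therefore becomes
$$d^*\ge\frac{k\ln N}{2\ln|\mathcal A|}.\tag{1}$$

Our results are stated in terms of
$$Y=k^{3/2}\sqrt{\frac13-\frac{k}{4N}} .$$
Asymptotically, $Y$ is the length of $(k,k-1,\dots,1,0,\dots,0)\in\mathbb R^N$ after its mean is subtracted. It lies between $k^{3/2}/\sqrt{12}$ and $k^{3/2}/\sqrt3$. All proofs are in Appendix A.

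## 4 A Resolution Bound for Finite Alphabets

**Definition 2 (Resolution).** If $\mathcal A$ lies in an arithmetic progression, its *step* $\eta$ is the largest common difference of such a progression, and its *resolution* is $L=(\max\mathcal A-\min\mathcal A)/\eta$. Otherwise $L=\infty$.

The $B$-bit mid-point grid of [4] is $\Lambda_B=\{2^{-B}(2q+1):q\in\mathbb Z,\ -2^{B-1}\le q<2^{B-1}\}$. It has $L=2^B-1$.

Counting score vectors instead of queries already gives the exponent $3/2$, for a wide class of scoring rules.

**Proposition 1 (Rescoring does not help).** *Let $L<\infty$ and let $k$ exceed an absolute constant. Suppose that documents are ordered by $\phi_i(u_i\cdot v)$, for arbitrary fixed functions $\phi_i$, with ties broken in a fixed order. If vectors in $\mathcal A^d$ realize every list, then $d>k^{3/2}/(20L^2)$.*

This covers cosine similarity, Euclidean distance, and per-document scales and offsets. For plain inner products we obtain matching bounds.

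**Theorem 1 (Dimension of ranked retrieval).** *Fix $\varepsilon\in(0,1)$, and read $1/L^2$ as $0$ if $L=\infty$.*

*(i) There is $k_0(\varepsilon)$ such that, for $k\ge k_0$ and every alphabet,*
$$d^*\ge(1-\varepsilon)\sqrt{8\pi}\;Y/L^2 .$$

*(ii) For every alphabet there is $C=C(\varepsilon,\mathcal A)$ such that, for all $N\ge k\ge2$,*
$$d^*\le(1+\varepsilon)\sqrt{8\pi}\;Y/L^2+Ck\ln N .$$
*For $\mathcal A=\Lambda_B$, the constant $C$ is independent of $B$.*

Together with (1), this gives, for a fixed alphabet,
$$d^*=\begin{cases}\Theta(k^{3/2}+k\ln N)&\text{if }L<\infty,\\ \Theta(k\ln N)&\text{if }L=\infty.\end{cases}$$
For example, ordering $k$ items in all ways takes dimension $\Theta(k^{3/2})$ over $\{0,1,2\}$ and $\Theta(k\ln k)$ over $\{0,1,\sqrt2\}$.

The case $B=1$, $N=k$ is a statement about binary codes. The least length of $k$ words that can be put in all $k!$ strict orders by Hamming distance from a query is $(\sqrt{2\pi/3}+o(1))\,k^{3/2}$.

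## 5 Normalized Uniformly Quantized Embeddings

Following [4], let $\mathcal S_{d,B}=\{x\in\Lambda_B^d:\|x\|_2\le1\}$. Since $0\notin\Lambda_B$, every coordinate uses up some of the norm, so feasibility is not monotone in $d$.

**Theorem 2 (Precision floor and dimension ceiling).** *For every $\varepsilon\in(0,1)$ there are $k_0$ and $\zeta_0>0$ such that the following hold for $N\ge k\ge k_0$.*

*(i) (Too few bits) If $4^B\le(4-\varepsilon)Y$, then $\mathbb I(\mathcal S_{d,B})=0$ for every $d$.*

*(ii) (Too many dimensions) If $d>30\,\big(4^B-(4-\varepsilon)Y\big)$, then $\mathbb I(\mathcal S_{d,B})=0$.*

*(iii) (Feasible window) If $\ln N\le\zeta_0\sqrt k$ and $\varepsilon Y\le d\le4^B-(4+\varepsilon)Y$, then $\mathbb I(\mathcal S_{d,B})=1$.*

Thus, when $\ln N=o(\sqrt k)$, the threshold on $B$ for some dimension to work is $B^\dagger+o(1)$, where
$$B^\dagger=\tfrac12\log_2(4Y)=\tfrac34\log_2k+\tfrac14\log_2\Big(\frac{16}3-\frac{4k}N\Big).$$
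The set $\mathcal S_{d,B}$ is nonempty for all $d\le4^B$. Part (ii) shows that just above the floor, ranking fails at a small fraction of that dimension.

## 6 Relation to prior work

**Reconciliation with the counting bound.** For a fixed alphabet, (1) has the right order exactly when $L=\infty$ or $\ln N=\Omega(\sqrt k)$. Unordered sets always fit in dimension $O(k\ln N)$, by Lemmas 2 and 3 with equal targets. The extra term is therefore due to the order alone. The floor $B^*$ proved for sets in [4] satisfies $4^{B^*}\le\pi^{-1}\ln\binom Nk$. For $N$ polynomial in $k$, the floor $B^\dagger$ is higher by at least $(\frac14-o(1))\log_2k$ bits.

**Practical implications.** The bound in [4] depends on $B$ and $d$ through their product. For lists with $4^B\ln N=o(\sqrt k)$, the relevant quantity is $(2^B-1)^2d$. Going from one bit to two then divides the least dimension by nine.

The placement of the levels also matters. The int4 format has $L=15$, while the E2M1 fp4 format has $L=24$. When $\ln N=o(\sqrt k)$, fp4 needs asymptotically $(15/24)^2\approx0.39$ times as many coordinates as int4.

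## 7 Numerical Illustration

The table takes $N=10^6$. The second and third columns compare the counting bound with the leading term of Theorem 1 for binary vectors. The last two compare the floor of [4] with that of Theorem 2. Entries derived from our theorems are leading terms, not certified bounds at these finite sizes.

| $k$ | $\log_2\frac{N!}{(N-k)!}$ | $\sqrt{8\pi}\,Y$ | $B^*$ (sets) | $B^\dagger$ (lists) |
|---|---|---|---|---|
| $10^2$ | $2.0\cdot10^3$ | $2.9\cdot10^3$ | 4.2 | 5.6 |
| $10^3$ | $2.0\cdot10^4$ | $9.1\cdot10^4$ | 5.6 | 8.1 |
| $10^4$ | $2.0\cdot10^5$ | $2.9\cdot10^6$ | 7.1 | 10.6 |

## 8 Limitations and Future Work

We require every list to be realized exactly, with both sides quantized. The lower bounds do not apply to systems that rerank at full precision. The constructions are existential and have very large constants in the $k\ln N$ term, and we give no efficient algorithm for finding the queries.

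We do not determine the leading constant of $d^*$ unless $L^2\ln N=o(\sqrt k)$. The two bounds on the ceiling in Theorem 2 differ by a factor of about 30.

## 9 Conclusion

Ordering the top $k$ results needs no more than the $2k$ real dimensions used for sets. Over a fixed alphabet in an arithmetic progression it adds a term of order $k^{3/2}$, which counting queries does not detect. The size of that term is set by the resolution of the alphabet.

## Appendix A: Proofs

We use Goldstein's mean central limit theorem [16]. If $W$ is a sum of independent centered variables $X_i$ and has variance $\sigma^2>0$, then its Wasserstein distance from $\mathcal N(0,\sigma^2)$ is at most $\sigma^{-2}\sum_i\mathbb E|X_i|^3$. In particular,
$$\big|\,\mathbb E|W|-\sqrt{2/\pi}\,\sigma\big|\le\max_i\|X_i\|_\infty .\tag{2}$$

### Auxiliary Lemmas

Lemmas 1–3 give exact control of scores, Lemma 4 gives approximate control with the optimal constant, and Lemma 5 drives the lower bounds.

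A *random row* $\xi\in\{0,\pm1\}^n$ has independent entries, each the mean of two independent uniform signs. Fix $K=10^6$. For $V\subseteq\{0,1\}^n$ and a positive integer $t$, let $R=\lceil\sqrt{2nt}\,\rceil$, and let $p(y)$ be the fraction of $x\in V$ with $\xi\cdot x=y$. Call $\xi$ *$t$-good for $V$* if

- (a) $\sum_{|y|>R}p(y)\le e^{-t}$, and
- (b) at most $R/4$ integers $y\in[-R,R]$ have $p(y)<e^{-Kt}$.

**Lemma 1 (One row).** *If $|V|\ge2^ne^{-n/16}$ and $\ln n\le t\le n/K^2$, then a random row is $t$-good for $V$ with probability at least $1-3e^{-t}$.*

*Proof.* For each $x$, Hoeffding's inequality gives $\Pr(|\xi\cdot x|>R)\le2e^{-R^2/n}\le2e^{-2t}$. By Markov's inequality, (a) fails with probability at most $2e^{-t}$.

Let $\varphi(\theta)=\sum_yp(y)e^{\mathrm i\theta y}$ for $|\theta|\le\pi$. Let $D$ be the Hamming distance between two independent uniform points of $V$. A Hamming ball of radius $n/4$ has at most $2^ne^{-n/8}$ points, so $\Pr(D\le n/4)\le e^{-n/16}$. Hence
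$$\mathbb E_\xi|\varphi(\theta)|^2=\mathbb E\cos^{2D}(\theta/2)\le e^{-n\theta^2/16}+e^{-n/16}\le2e^{-n\theta^2/160}.$$

The real function $f(y)=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(\theta)e^{-\mathrm i\theta y}d\theta$ agrees with $p$ on the integers. Put $r=10^5t$. Then
$$\mathbb E\|f^{(r)}\|_\infty\le\sqrt2\,\max_\theta|\theta|^re^{-n\theta^2/320}\le\sqrt2\,(60r/n)^{r/2}.$$
So, except with probability $e^{-t}$,
$$\|f^{(r)}\|_\infty\le\sqrt2\,e^t(60r/n)^{r/2}.\tag{3}$$

It remains to show that (a) and (3) imply (b). The hypotheses give $4r\le R\le2\sqrt{nt}\le n$. If (b) fails, choose integers $y_1<\dots<y_r$ in $[-R,R]$ with $p(y_j)<e^{-10r}$ and consecutive gaps at least $\Delta=\lfloor R/(4r)\rfloor\ge R/(8r)$. Lagrange interpolation with remainder gives, on $[-R,R]$,
$$|f|\le e^{-10r}\sum_{j=1}^r\frac{(2R/\Delta)^{r-1}}{(j-1)!\,(r-j)!}+\|f^{(r)}\|_\infty\frac{(2R)^r}{r!}.$$
The sum is at most $(32r)^{r-1}/(r-1)!\le e^{5r}$. By (3), the last term is at most $\sqrt2\,e^t(960e^2t/r)^{r/2}\le\sqrt2\,e^{t-r}$. Therefore
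$$\sum_{|y|\le R}p(y)\le3n\cdot3e^{t-r}\le9e^{2t-r}<\tfrac12,$$
which contradicts (a). ∎

**Lemma 2 (Exact interpolation).** *There is an absolute constant $C_0\ge10$ with the following property. Let $1\le s\le N$ and $T\ge C_0\sqrt s\ln N$. Then there is $H\in\{0,\pm1\}^{N\times m}$ with $m\le C_0T\sqrt s$ such that, for every $S\subseteq[N]$ with $|S|\le s$ and every $y\in\mathbb Z^S$ with $\|y\|_\infty\le T$, some $x\in\{0,1\}^m$ satisfies*
$$(Hx)_i=y_i\quad(i\in S),\qquad|(Hx)_i|\le T/10\quad(i\notin S).$$

*Proof.* Put $n=\lceil2KT\sqrt s\,\rceil$, $t_-=\lceil\ln(4Nn)\rceil$ and $t_+=\lfloor n/K^2\rfloor$. We have $2sT^2/n\le n/(2K^2)$. Also $t_-\le2\ln N+\ln(T/\sqrt s)+O(1)$, which is an arbitrarily small multiple of $T/\sqrt s$ when $C_0$ is large. We may thus assume
$$10st_-+2s\lceil T^2/n\rceil\le t_+,\qquad4\sqrt{10nt_-}\le T/10 .\tag{4}$$
Let $m=2n$, and let row $i$ of $H$ be a pair $(\xi^1_i,\xi^2_i)$ of random rows, all independent.

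*A process that fixes scores one at a time.* A *history* is a sequence of at most $2s$ pairs $(i_j,y_j)$, with distinct documents $i_j$ and integers $|y_j|\le T$. We process it while maintaining two sets $V^1,V^2$, both initially $\{0,1\}^n$.

The current *cost* of an unprocessed document $i$ is the least integer $\kappa\ge t_-$ such that $\xi_i^b$ is $t$-good for $V^b$, for $b=1,2$ and all integers $t\in[\kappa,t_+]$. At step $j$, let $\kappa_j$ be the cost of $i_j$. If $\kappa_1+\dots+\kappa_j>10st_-$, the history *fails* and we stop.

Otherwise put $t_j=\max(\kappa_j,\lceil T^2/n\rceil)$. By (4), $t_1+\dots+t_j\le t_+$. Both rows of $i_j$ are therefore $t_j$-good, with a radius $R\ge T$. At least $R+1$ integers $z$ have both $z$ and $y_j-z$ in $[-R,R]$, and property (b) for the two rows excludes at most $R/2$ of them. Take the least remaining $z$, and restrict the sets by
$$V^1\leftarrow\{x\in V^1:\xi^1_{i_j}\cdot x=z\},\qquad V^2\leftarrow\{x\in V^2:\xi^2_{i_j}\cdot x=y_j-z\}.$$
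Now $(Hx)_{i_j}=y_j$ for all $x\in V^1\times V^2$. Each set keeps at least a fraction $e^{-Kt_j}$ of its points, so its density stays at least $e^{-Kt_+}\ge e^{-n/16}$.

*Some matrix has no failing history.* Fix a history. The rows of $i_j$ are independent of the sets formed before step $j$. Conditionally on the past, Lemma 1 gives, for integers $t\ge t_-$,
$$\Pr(\kappa_j>t)\le\sum_{t'\ge t}6e^{-t'}\le10e^{-t}.$$
Hence the conditional expectation of $e^{(\kappa_j-t_-)/2}$ is at most $1+42e^{-t_-}\le2$.

Failure requires $\sum_j(\kappa_j-t_-)>8st_-$, so it has probability at most $4^se^{-4st_-}$. There are at most $(4Nn)^{2s}\le e^{2st_-}$ histories. By a union bound, we can fix $H$ for which none fails.

*The documents outside $S$.* Process the pairs $(i,y_i)$ for $i\in S$. While some unprocessed document has cost above $10t_-$, append it with target $0$. This happens fewer than $s$ times, since otherwise we would obtain a failing history.

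At the end, both rows of every unprocessed document are $10t_-$-good. Since $Ne^{-10t_-}<1$, property (a) yields $x^b\in V^b$ with $|\xi_i^b\cdot x^b|\le2\sqrt{10nt_-}$ for all unprocessed $i$. By (4), $x=(x^1,x^2)$ is as required. ∎

A *block* is a group of coordinates with fixed document entries. Scores add when blocks are concatenated. We drop any term that depends on the query alone, since it affects no list.

**Lemma 3 (Transfer to an alphabet).**

*(a) Let $\alpha,\beta\in\mathcal A-\mathcal A$ and $H\in\{0,\pm1\}^{N\times m}$. A block of $4m$ coordinates over $\mathcal A$ can produce the score vector $\alpha\beta Hx$ for every $x\in\{0,1\}^m$.*

*(b) Let $\mathcal A$ have step $1$, and let $s\le N$. Let $\ell\in\{1\}\cup(\mathcal A-\mathcal A)$ be positive with $\ell^2\le\sqrt s$, and let $T\ge C_0\ell^2\sqrt s\ln N$. A block of at most $C_{\mathcal A}T\sqrt s/\ell^2$ coordinates can give any $s$ documents any integer scores in $[-T,T]$, with all other scores in $[-T/5,T/5]$. If $1\in\mathcal A-\mathcal A$, one can take $C_{\mathcal A}=8C_0$.*

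*Proof.* (a) Write $\alpha=a-a'$ and $\beta=b-b'$ with $a,a',b,b'\in\mathcal A$. Encode a sign $\sigma$ as $(a,a')$ if $\sigma=1$ and as $(a',a)$ otherwise. Encode a bit $x$ as $(b,b')$ if $x=1$ and as $(b',b')$ otherwise. The inner product is $\alpha\beta\sigma x/2$ plus a term independent of $\sigma$. Now write each entry of $H$ as the mean of two signs.

(b) Write the target as $\ell^2y'+y''$, with integer vectors satisfying $\|y'\|_\infty\le T/\ell^2$ and $\|y''\|_\infty<\ell^2\le T/\ell^2$. Apply Lemma 2 with parameter $T/\ell^2$ to both, and combine the results with weights $\ell^2$ and $1$. The other scores are at most $(\ell^2+1)T/(10\ell^2)\le T/5$ in absolute value.

These weights are available from (a). The differences of $\mathcal A$ generate $\mathbb Z$, so $1$ is a sum of a fixed number of products of two differences. If $\ell\ne1$, then $\ell^2$ is a single such product. ∎

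**Lemma 4 (Real interpolation).** *For every $\rho\in(0,1)$ there is $\delta>0$ with the following property. If $1\le s\le N$ and $n\ge s\ln N/\delta$, there is $G\in\{\pm1\}^{N\times n}$ with $\|G\mathbf 1\|_\infty\le4\sqrt{n\ln N}$ such that the following holds. Let $y\in\mathbb R^N$ be supported on a set $S$ of size $s$, with $\|y\|_\infty\le\delta\|y\|_2$. Then the system*
$$(Gx)_i=y_i\quad(i\in S),\qquad|(Gx)_i|\le\rho\|y\|_2/\sqrt s\quad(i\notin S)$$
*has a solution with $\|x\|_\infty\le(1+\rho)\sqrt{\pi/2}\,\|y\|_2/n$, and a solution with $\|x\|_2\le(1+\rho)\|y\|_2/\sqrt n$.*

*Proof.* Put $\gamma=\rho/20$ and $b=\lceil s/\gamma^2\rceil$, and choose $G$ uniformly. Define the seminorms
$$F_1(z)=\|G^\top z\|_1/n,\qquad F_2(z)=\|G^\top z\|_2/\sqrt n,\qquad\psi(z)=\mathbb EF_1(z).$$
Khintchine's inequality gives $\|z\|_2/\sqrt3\le\psi(z)\le\|z\|_2$.

For a fixed unit vector $z$, each of $|F_1(z)-\psi(z)|$ and $|F_2(z)-1|$ exceeds $\gamma/2$ with probability at most $2e^{-c\gamma^2n}$. This is sub-Gaussian concentration [17, §§2.6, 3.1]. Take a union bound over $\gamma/10$-nets of the unit spheres on all supports of size $\min(2b,N)$. These have at most $(30N/\gamma)^{2b}$ points in total.

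For small $\delta$, the bounds hold on all the nets with probability at least $1/2$. Then $F_1,F_2\le(1+\gamma/2)/(1-\gamma/10)\le2$ on the spheres, and so
$$|F_1(z)-\psi(z)|\le\gamma\|z\|_2,\qquad\big|F_2(z)-\|z\|_2\big|\le\gamma\|z\|_2$$
for all $2b$-sparse $z$. The bound on $G\mathbf 1$ fails with probability at most $2N^{-7}$. Fix $G$ with all these properties.

Assume $\|y\|_2=1$ and $\delta\le\gamma^2$. Split a $2b$-sparse $z$ as $z'+z''$, where $z''$ holds the entries of magnitude above $\gamma\|z\|_2$. Then $|y\cdot z''|\le\delta\|z''\|_1\le\gamma\|z\|_2$. By Jensen's inequality and (2),
$$\psi(z)\ge\psi(z')\ge\sqrt{2/\pi}\,\|z'\|_2-\gamma\|z\|_2 .$$
Since $F_1(z)\ge\|z\|_2/2$, it follows that
$$y\cdot z\le\sqrt{\pi/2}\,\big(F_1(z)+3\gamma\|z\|_2\big)\le(1+6\gamma)\sqrt{\pi/2}\,F_1(z).$$
Let $F$ be either $(1+6\gamma)\sqrt{\pi/2}\,F_1$ or $(1+6\gamma)F_2$. In both cases $y\cdot z\le F(z)\le2\|z\|_2$ for all $2b$-sparse $z$.

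For general $z$ we use the block decomposition of [18]. Split $S^c$ into groups $Z_1,Z_2,\dots$ of size $b$, the last possibly smaller, in order of decreasing $|z_i|$. Then $\sum_{j\ge2}\|z_{Z_j}\|_2\le\|z_{S^c}\|_1/\sqrt b$, so
$$y\cdot z\le F(z_{S\cup Z_1})\le F(z)+2\|z_{S^c}\|_1/\sqrt b .$$
The right side is at most the support function of the compact convex set $\{Gx+e\}$, where $x$ ranges over the corresponding ball in the statement, $e_S=0$ and $\|e\|_\infty\le\rho/\sqrt s$. Hence $y$ belongs to that set. ∎

For the lower bounds, let $q=\lfloor\sqrt k\rfloor$. Give the documents independent *grades* $g_i\in\{0,\dots,q\}$, where each positive value has probability $(1-k^{-1/8})k/(qN)$. Put
$$\tau^2=N\operatorname{Var}(g_1),\qquad\bar u=\frac1N\sum_iu_i,\qquad W=\frac1\tau\sum_i(g_i-\mathbb Eg_i)(u_i-\bar u)\in\mathbb R^d .$$
Below, $o(1)$ refers to $k\to\infty$, uniformly in everything else. Direct computation gives
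$$\tau=(1+o(1))\frac{qY}k,\qquad\frac q\tau=O(k^{-1/2}),\qquad\mathbb EW_j^2=\frac1N\sum_i(u_{ij}-\bar u_j)^2 .\tag{5}$$

**Lemma 5 (Random lists).** *Suppose every list is realized by documents and queries with coordinates in $a+\mathbb Z$, for some real $a$. There is an event $\Omega$ of probability $1-o(1)$, invariant under permuting the grades among documents, on which one of these queries satisfies $W\cdot v\ge(1-o(1))Y$.*

*Proof.* Let $\Omega$ be the event that each positive grade occurs between $h=(1-2k^{-1/8})k/q$ and $k/q$ times. By Chernoff's bound, its complement has probability at most $2qe^{-ck^{1/4}}$.

Expanding the inner product shows that $u_i\cdot v=I_i(v)+f_i+c(v)$. Here $I_i(v)$ is an integer, $f_i\in[0,1)$ does not depend on $v$, and $c(v)$ does not depend on $i$.

On $\Omega$, at most $k$ grades are positive. Sort the documents by decreasing grade, and within a grade by increasing $f_i$. Let $v$ realize the list formed by the first $k$.

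Within a positive grade the scores strictly decrease while $f_i$ does not decrease, so $I_i(v)$ drops by at least one at each step. The scores in that grade therefore span at least $h-2$. Consequently, $g_i>g_j$ implies $(u_i-u_j)\cdot v\ge(h-2)(g_i-g_j-1)$. Summing over pairs, with $\bar g$ the average grade,
$$\tau\,W\cdot v=\frac1N\sum_{i<j}(g_i-g_j)(u_i-u_j)\cdot v\ge(h-2)\Big(\sum_i(g_i-\bar g)^2-\sum_ig_i\Big).$$
On $\Omega$ we have $\sum g_i=(1+o(1))kq/2$ and $\sum g_i^2=(1+o(1))kq^2/3$. The last bracket is thus $(1+o(1))\tau^2$, and (5) finishes the proof. ∎

### Proof of Proposition 1

Rescale so that $\mathcal A\subseteq a+\{0,\dots,L\}$. Let $X$ have rows $u_i-a\mathbf 1$ for $i\le k$, and put $w=v-a\mathbf 1$. The relative order of the first $k$ documents is determined by $Xw\in\mathbb Z^k$ and $\sum_jw_j\in\{0,\dots,dL\}$.

Distinct values of $Xw$ give disjoint cubes $Xw+[0,1)^k$. These lie in the image of a ball of radius $\sqrt2$ under the matrix $(L\sqrt d\,X\ \ \sqrt k\,I)$, whose rows have squared length at most $d^2L^4+k$. The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. By Hadamard's inequality,
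$$(k/e)^k\le k!\le(dL+1)\big(4\pi e\,(1+d^2L^4/k)\big)^{k/2}.$$
If $dL^2\le k^{3/2}/20$, this gives $400\le(1+o(1))\,4\pi e^3$. That is false for large $k$, since $4\pi e^3<253$. ∎

### Proof of Theorem 1

**The case $L=\infty$.** Part (i) is trivial. For (ii), choose positive $\alpha,\beta\in\mathcal A-\mathcal A$ with irrational ratio. Apply Lemma 2 with $s=k$ and $T=C_0\sqrt k\ln N$, and use Lemma 3(a) to form two blocks with weights $\alpha^2$ and $\alpha\beta$.

Each listed document can be given any score $\alpha^2y+\alpha\beta y'$ with integers $y,y'\in[T/2,T]$. These scores are distinct, and there are at least $k$ of them. Every other document scores at most $(\alpha^2+\alpha\beta)T/10$. So $d^*\le8C_0^2k\ln N$.

From now on $L<\infty$. Rescale $\mathcal A$ to have step $1$, and write its extreme levels as $\mu\pm L/2$.

**Part (i).** Take $\Omega$ and $v$ from Lemma 5. By symmetry, $\mathbb E[1_\Omega W]=0$. Hence
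$$(1-o(1))Y\le\mathbb E\big[1_\Omega\,W\cdot(v-\mu\mathbf 1)\big]\le\frac L2\sum_{j=1}^d\mathbb E|W_j| .$$
By (5), $W_j$ has variance at most $L^2/4$ and summands of size $O(Lk^{-1/2})$. So (2) gives $\mathbb E|W_j|\le(1+o(1))\sqrt{2/\pi}\,L/2$. Rearranging proves (i).

**Part (ii).** Implied constants may depend on $\mathcal A$, through $\mu/L$ and $C_{\mathcal A}$ only. For $\Lambda_B$ these equal $0$ and $8C_0$. Fix a small $\rho>0$, put $\zeta=L^2\ln N/\sqrt k$, and let $\zeta_0$ be sufficiently small in terms of $\rho$ and these constants.

*Suppose first that $\zeta\le\zeta_0$.* This forces $k$ to be large. Given a list, set $y_{i_r}=k-r+3\rho k$, and set $y_i=0$ for unlisted $i$.

- If $N>k/\rho$, let $S$ be the set of listed documents.
- If $N\le k/\rho$, let $S=[N]$ and subtract from $y$ its mean.

In both cases $s=|S|\le k/\rho$, $\|y\|_\infty=O(k)$ and $\|y\|_2=(1+O(\rho))Y\le k^{3/2}$. Neither $s$ nor $\|y\|_2$ depends on the list.

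Take $n=\lceil(1+\rho)\sqrt{8\pi}\,\|y\|_2/L^2\rceil$. For small $\zeta_0$, Lemma 4 applies. It gives $G$ and a solution $x$ with $\|4x/L^2\|_\infty\le1$. Choose independent signs $\sigma_j$ with means $4x_j/L^2$. By Hoeffding's inequality, some outcome has $\|G(\sigma-4x/L^2)\|_\infty\le4\sqrt{n\ln N}$.

The first block has document entries $\mu+LG_{ij}/2$ and query entries $\mu+L\sigma_j/2$. Its score vector is $w=\frac{L^2}4G\sigma+\frac{\mu L}2G\mathbf 1$, so
$$\|w-Gx\|_\infty=O\big(L^2\sqrt{n\ln N}\big)=O\big(k\sqrt\zeta\big)\le\rho k/2 .\tag{6}$$

The second block comes from Lemma 3(b) with $\ell=L$ and $T=\rho k$, whose hypotheses hold for small $\zeta_0$. It adds the integer $\lceil y_i-w_i\rceil$ to each $i\in S$. The total score of $i\in S$ then lies in $[y_i,y_i+1)$. A document outside $S$ scores at most $\rho k+\rho k/2+\rho k/5<3\rho k$. The list is therefore realized.

The second block has $O(\sqrt\rho\,k^{3/2}/L^2)$ coordinates. The total is $(1+O(\sqrt\rho))\sqrt{8\pi}\,Y/L^2$, which suffices for small $\rho$.

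*Suppose now that $\zeta>\zeta_0$.* For $\Lambda_B$ take $\ell=\min(L,\lfloor k^{1/4}\rfloor)$, and for any other alphabet take $\ell=1$. Then $\ell^2\ln N\ge c\sqrt k$, with $c=\min(\zeta_0,\frac14\ln2)$ in the first case and $c=\zeta_0/L^2$ in the second.

Apply Lemma 3(b) with $s=k$ and $T=\max(C_0,2/c)\,\ell^2\sqrt k\ln N\ge2k$. Give the listed documents the scores $\lfloor T\rfloor,\lfloor T\rfloor-1,\dots,\lfloor T\rfloor-k+1$, all of which exceed $T/5$. This uses at most $C_{\mathcal A}\max(C_0,2/c)\,k\ln N$ coordinates. ∎

### Proof of Theorem 2

After multiplication by $2^{B-1}$, the set $\mathcal S_{d,B}$ consists of all vectors in $(\frac12+\mathbb Z)^d$ of squared length at most $P=4^{B-1}$.

**Parts (i) and (ii).** Both follow once we show that $\mathbb I(\mathcal S_{d,B})=1$ implies
$$4P\ge(4-o(1))Y+d/30 .\tag{7}$$
Nonemptiness gives $d\le4P$, which yields (7) if $P>2Y$. So assume $P\le2Y$.

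Let $D_j\le1/2$ be the distance from $W_j$ to $\frac12+\mathbb Z$. Every query satisfies
$$2W\cdot v=\|W\|_2^2+\|v\|_2^2-\|W-v\|_2^2\le\|W\|_2^2+P-\sum_jD_j^2 .$$
By (5), $\mathbb E\|W\|_2^2\le P-\|\bar u\|_2^2$. Lemma 5 now gives
$$(2-o(1))Y+\sum_j\big(\bar u_j^2+\mathbb E[1_\Omega D_j^2]\big)\le2P .$$
It suffices to show that each summand is at least $1/60$. This is clear if $|\bar u_j|\ge1/4$.

Otherwise $1/4\le|u_{ij}-\bar u_j|=O(k^{3/4})$ for every $i$. Since $\tau=\Theta(k)$, the numbers $\omega_i=2\pi(u_{ij}-\bar u_j)/\tau$ satisfy $\pi/(2\tau)\le|\omega_i|\le1$. We claim that $1-|\mathbb Ee^{\mathrm i\omega_ig_i}|^2\ge1/N$.

- If $q|\omega_i|\le\pi$, let $g_i'$ be an independent copy of $g_i$. The left side equals $\mathbb E[1-\cos\omega_i(g_i-g_i')]\ge4\omega_i^2\tau^2/(\pi^2N)\ge1/N$.
- If $q|\omega_i|>\pi$, the mean of $e^{\mathrm i\omega_ig_i}$ given $g_i\ge1$ has modulus at most $1/(q|\sin(\omega_i/2)|)\le1/\sqrt2$. The left side is the variance of $e^{\mathrm i\omega_ig_i}$, so it is at least $\Pr(g_i\ge1)/2\ge1/N$.

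By independence, $|\mathbb Ee^{2\pi\mathrm iW_j}|\le e^{-1/2}$. Since $1+\cos2\pi W_j\le2\pi^2D_j^2$, we get $\mathbb ED_j^2\ge(1-e^{-1/2})/(2\pi^2)>0.019$. Restricting to $\Omega$ loses only $o(1)$, which proves (7).

**Part (iii).** Fix a small $\rho>0$ and a half-integer $\alpha\ge1/\rho$, and take $\zeta_0$ sufficiently small in terms of both. Define $S$ and $y$ as in the proof of Theorem 1(ii). Apply Lemma 4 with $n=\lfloor Y/\alpha^2\rfloor$, this time taking the solution $x$ with bounded $\ell_2$ norm.

In the first block, the documents are the rows of $\alpha G$, which have squared length at most $Y$. For the query, round each coordinate of $x/\alpha$ independently and without bias to an adjacent half-integer. The result has length at most
$$\|x\|_2/\alpha+\sqrt n\le(1+O(\rho))\sqrt Y .$$
By Hoeffding's inequality, some rounding has a score vector $w$ with $\|w-Gx\|_\infty=O(\sqrt{Y\ln N})\le\rho k/2$, as in (6).

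Correct the scores exactly as before, using Lemma 3(b) with the alphabet $\{\pm\frac12\}$, $\ell=1$ and $T=\rho k$. The two blocks realize every list with $O(\sqrt\rho)\,Y\le\varepsilon Y\le d$ coordinates. Pad all vectors to dimension $d$ with entries $\frac12$.

Every coordinate outside the first block adds $1/4$ to each squared length. For small $\rho$, all squared lengths are therefore at most $(1+\varepsilon/4)Y+d/4\le P$. ∎
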